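# Optimal Sandwich Bounds on the Rate-Distortion Function from Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

To know how far a lossy compressor is from optimal, one needs a lower bound on the rate-distortion (R-D) function of the data. Bounds computed from samples stall at rates logarithmic in the sample size, far below those used for images. We determine how much a trained generative model can help. For every bounded source, a number of calls to a Gaussian denoiser that does not depend on the dimension sandwiches the whole R-D curve within a factor of four in distortion, or 6.02 dB, up to an arbitrarily small slack per coordinate. Our main theorem shows that this factor is optimal. Any smaller factor takes exponential resources, even with exponentially accurate denoisers and posterior samplers for *every* corruption process of subexponential description length, and even with a certificate obtained by unlimited training. Thus six decibels is the exact worst-case width of an efficiently certifiable sandwich based on such models, and Gaussian noise is an optimal corruption process for the purpose.

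## 1 Introduction

Learned compression methods keep improving, and it is natural to ask how much improvement remains possible. Shannon's rate-distortion function answers this question in principle, but it is unknown for almost every source of practical interest.

Yang and Mandt (2022) proposed to enclose it between two bounds learned from data. Their upper bound, a β-VAE, scales to natural images. Their lower bound requires a global maximization, and they observed that it levels off near $\log k$ nats with batches of $k$ samples. It was therefore tight only for sources of low intrinsic dimension, and they asked for a better understanding of the lower bound problem.

A logarithmic ceiling is unavoidable with samples alone, already for entropy (McAllester and Stratos, 2020). Often, however, we have more than samples: we can corrupt the data in any way we like and train a network to undo the corruption. Suppose this always succeeds almost perfectly. How tight a sandwich can we then certify?

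We answer this question with a sharp constant.

1. **A factor of four is achievable.** The loss curve of a Gaussian denoiser determines the distortion-rate function of every source within a factor of four. The method needs no global optimization and has no ceiling on the rate. This part combines known information inequalities.
2. **No smaller factor is achievable.** For every $c<4$, a sandwich of width $c$ in dimension $d$ needs $e^{\Omega(d)}$ queries or a certificate of $e^{\Omega(d)}$ bits. This holds even when models are available for doubly exponentially many corruption processes at once. This is our main result.

Section 2 sets up the problem. Sections 3 and 4 state the two results and explain the ideas. Related work, examples and limitations follow in Sections 5–7. Complete proofs are in the Appendix.

## 2 Background

Let $X\sim P$ take values in $\mathbb R^d$. We use squared error and natural logarithms. The distortion-rate function, which is the inverse of the R-D function, and its Lagrangian are
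$$
D(R)=\inf_{I(X;Y)\le R}\mathbb E\|X-Y\|^2,\qquad F(\lambda)=\inf_{Y}\big\{I(X;Y)+\lambda\,\mathbb E\|X-Y\|^2\big\}.
$$
For a source with finite second moment and $R>0$, convexity gives
$$
D(R)=\sup_{\lambda>0}\frac{F(\lambda)-R}{\lambda}. \tag{1}
$$
In algorithmic statements, sources are supported on $\mathbb B=\{\|x\|^2\le d\}$. This includes images with pixels in $[-1,1]$.

**Trained models.** A *forward process* is any Markov kernel $K$ from $\mathbb B$ to a standard Borel space. Its output $Z$ may include a randomly chosen noise level. Examples are additive noise, blurring, masking, revealing a prefix, and the encoder of a VAE.

A *model* for $K$ consists of a denoiser $f(z)\in\mathbb B$ and a sampler $q(\cdot|z)$. It is *$\Delta$-accurate* if, for $X\sim P$ and $Z\sim K(\cdot|X)$,
$$
\mathbb E\|f(Z)-\mathbb E[X|Z]\|^2\le\Delta,\qquad \mathbb E\,\mathrm{TV}\big(q(\cdot|Z),P_{X|Z}\big)\le\Delta .
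$$
Accuracy is averaged over the data, since that is what a training loss controls.

**Certified sandwiches.** Fix a family $\mathcal K$ of forward processes. A *query* draws a sample from $P$, or calls the denoiser or sampler of some $K\in\mathcal K$ at an arbitrary $z$. A *certifier* reads a $w$-bit *witness*, makes adaptive queries, and outputs a function $\hat D$. All other computation is free. The witness stands for the weights of a trained but untrusted network, such as the dual network of Yang and Mandt.

The certifier achieves a *$(c,\varepsilon)$-sandwich* at accuracy $\Delta$ if the following hold for every source and all $\Delta$-accurate models.

- *Validity.* For every witness, with probability at least $2/3$, $\hat D(R)\le D(R)$ for all $R>0$.
- *Tightness.* For some witness, with probability at least $2/3$, $D(R+\varepsilon d)\le c\,\hat D(R)+\varepsilon d$ for all $R>0$.

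An ordinary estimator is the case $w=0$.

## 3 Sandwich Bound Algorithm

**Variational formulation.** Let $X_s=X+s^{-1/2}G$, where $G$ is standard Gaussian. The I-MMSE identity (Guo et al., 2005) states that
$$
I(s):=I(X;X_s)=\frac12\int_0^s\mathbb E\|X-\mathbb E[X|X_t]\|^2\,dt. \tag{2}
$$
The right side is the optimal diffusion training loss, truncated at signal-to-noise ratio $s$.

**Theorem 3.1.** *Every source with finite second moment satisfies $F(s/8)\le I(s)\le F(s/2)$. Consequently, for all $R>0$,*
$$
D_L(R)\le D(R)\le 4D_L(R),\qquad\text{where}\quad D_L(R):=\sup_{s>0}\frac{2\,(I(s)-R)}{s}.
$$

**Proposed method.** We replace the conditional mean in (2) by the trained denoiser, estimate the integral by Monte Carlo, and maximize over a grid of values of $s$.

**Theorem 3.2.** *Let $\varepsilon\in(0,1)$ and $S=576/\varepsilon^2$. Let $K$ output $(s,X_s)$ with $s$ uniform on $(0,S)$. At any accuracy $\Delta\le\varepsilon d/S$, a $(4,\varepsilon)$-sandwich is achieved with no witness, using $O(\varepsilon^{-3}\log^2(2/\varepsilon))$ samples and denoiser calls.*

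## 4 Optimality of the Factor Four

Theorem 3.2 uses one forward process and only the average loss of its denoiser. One might expect to do better with other kinds of noise, learned encoders, adaptive queries or a trained dual certificate. In the worst case, none of these helps.

**Theorem 4.1 (Main result).** *For every $c\in[1,4)$ there is $\gamma>0$ such that the following holds for all sufficiently large $d$. Let $\mathcal K$ be any family of at most $\exp(e^{\gamma d})$ forward processes. No certifier with at most $e^{\gamma d}$ queries and at most $e^{\gamma d}$ witness bits achieves a $(c,\gamma)$-sandwich at accuracy $e^{-\gamma d}$.*

For example, $\mathcal K$ may contain every forward process described by a program of $\lfloor e^{\gamma d}\rfloor$ bits. The certifier can then invent a corruption process in response to what it has seen, and receive a nearly perfect model for it.

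**Two sources.** We compare two sources, each uniform on a list of $N=ML$ points. Every point is a vertex of a randomly oriented cube plus a small jitter. In the *null* source, the vertices are independent. In the *planted* source, each of $M$ vertices is used $L$ times. At rate $\log M$ the planted source can be encoded by its vertex, while the null source incurs almost four times that distortion.

**A dichotomy for every forward process.** A model could expose the planted clusters if $Z$ identified a cluster without identifying the point inside it. We show that this is exponentially unlikely, whatever the forward process (Lemma A.2).

If $Z$ says little about the jitter, its likelihood has small Fisher information. It must then confuse neighboring vertices of a random cube, and cannot identify the cluster. The key step bounds this confusion from below in terms of Fisher information alone (Lemma A.1). Its proof applies the heat flow to complex powers $g^{1/2+i\omega}$ of the likelihood. The constant four comes from $|1/2+i\omega|^2=1/4+\omega^2$.

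**Hiding the clusters.** The dichotomy lets us build accurate models that almost never reveal two points of one cluster. Every typical null transcript is then at least half as likely under the planted source. Because this comparison is multiplicative, it survives a union over witnesses.

## 5 Related Work

**Machine Learning:** After Yang and Mandt (2022), R-D estimators were developed by Lei et al. (2022) and Yang et al. (2023). These need a number of samples or particles exponential in the rate. Theis et al. (2022) use diffusion models to transmit $X_s$, which gives achievable R-D points. Aghapour and Bayraktar (2026) and Wainwright (2026) bound the information in noisy data by the R-D function in order to analyze samplers. The inequality $I(s)\le F(s/2)$ is of that kind, and we read it in the opposite direction.

The closest lower bounds are those of Xun and Price (2026) and Wang and Zhang (2026). They hide random codebooks behind scores that are accurate on average, and obtain polynomial query lower bounds for sampling with Gaussian noise. We share their use of codebooks and likelihood-ratio thresholds. In our problem the algorithm can draw codewords freely, so what must be hidden is the relation between codewords, and it must be hidden from all forward processes simultaneously.

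**Information Theory:** Harrison and Kontoyiannis (2008) established consistency of plug-in R-D estimation. The bound on $I(s)$ by Bhattacharyya affinities used in Theorem 3.1 is due to Haussler and Opper (1997); see also Kolchinsky and Tracey (2017). An analogous factor of two in length appears in protocols for the lattice smoothing parameter (Chung et al., 2013).

Our proof also uses several standard devices: conditioning on a rare event to obtain a strong converse (Marton, 1986), soft covering (Cuff, 2013), exponential races (Li and El Gamal, 2018), comparison of transcript probabilities (Patarin, 2008), and removing a witness by amplification and guessing, as in Merlin–Arthur lower bounds. We know of no earlier sharp threshold for certifying the R-D function from trained models.

## 6 Examples

**Gaussian sources.** For $X\sim\mathcal N(0,I_d)$ we have $I(s)=\frac d2\log(1+s)$ and $D(R)=de^{-2R/d}$. Taking $1+s=e^{1+2R/d}$ gives $D_L(R)\ge D(R)/e$. The lower bound is thus within 4.35 dB at every rate and in every dimension.

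**GAN-generated sources.** Suppose $X$ is a known function of a latent variable $\xi$ with density $p$. The bound of Barber and Agakov (2003) and Theorem 3.1 give
$$
F(\lambda)\ \ge\ I(\xi;X_{2\lambda})\ \ge\ \mathbb E\log\frac{q(\xi|X_{2\lambda})}{p(\xi)}
$$
for every inference network $q$. This objective can be trained by stochastic gradient ascent. It is valid with no accuracy assumption, and at its optimum it yields $D_L$, whatever the intrinsic dimension.

## 7 Discussions

The cost of a sandwich jumps from dimension-free to exponential at a width of exactly four. Three points limit the interpretation.

First, Theorem 4.1 is a worst-case statement with a small exponent $\gamma$. Tighter bounds for natural images remain possible, but their tightness must depend on some property of images.

Second, applying Theorem 3.2 to real data requires an assumed bound on the denoiser's excess loss. The sample ceiling makes some such assumption necessary.

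Third, our models are black boxes that are accurate on average. The theorem does not cover models that are exact at every input, including inputs that essentially never occur in training. It also does not cover certifiers that inspect a model's weights.

## A Appendix

### A.1 Technical Prerequisites

Besides the inequalities of Hoeffding and McDiarmid, we use the following standard facts.

**(P1)** If $C$ has density proportional to $\exp(-\|c\|^2/2-\phi(c))$ with $\phi$ convex, and $h$ is $\kappa_0$-Lipschitz, then $\Pr(h(C)\le\mathbb Eh(C)-t)\le e^{-t^2/(2\kappa_0^2)}$ for $t\ge0$ (Ledoux, 2001).

**(P2)** For $n\le d$, all singular values of a standard Gaussian $d\times n$ matrix lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(P3)** If a sum of independent $[0,1]$-valued variables has mean at most $t/6$, it is at least $t$ with probability at most $2^{-t}$.

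**(P4)** A law $Q$ on the unit sphere of $\mathbb R^d$ satisfies $\|\mathbb E_Qv\|^2\le\frac2d\,\mathrm{KL}(Q\|\mathrm{Unif})$. This follows from $\mathbb E_{\mathrm{Unif}}\,e^{\langle y,v\rangle}\le e^{\|y\|^2/(2d)}$ and the Donsker–Varadhan formula.

**(P5)** If $C,C'$ are jointly Gaussian standard vectors with cross-covariance $e^{-\tau}I$, then $\mathbb E[h(C)\overline{h(C')}]=\langle h,e^{-\tau\mathcal L}h\rangle$. Here $\mathcal L$ is the nonnegative self-adjoint Ornstein–Uhlenbeck operator, with quadratic form $\mathbb E\|\nabla h(C)\|^2$.

### A.2 Proofs for the Sandwich Bound Algorithm

*Proof of Theorem 3.1.* Let $Y$ be any reproduction, with $G$ independent of $(X,Y)$. Comparing $\mathcal N(X,I/s)$ with $\mathcal N(Y,I/s)$ gives
$$
I(s)=I(Y;X_s)+I(X;X_s|Y)\le I(X;Y)+\tfrac s2\,\mathbb E\|X-Y\|^2 .
$$
Hence $I(s)\le F(s/2)$.

For the other inequality we recall the argument of Haussler and Opper. Let $\varphi_x$ be the density of $\mathcal N(x,I/s)$. Put $p=\mathbb E\varphi_X$, $h=\mathbb E\sqrt{\varphi_X}$, and
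$$
B(x)=\int h\sqrt{\varphi_x}=\int e^{-s\|x-x'\|^2/8}P(dx').
$$
Evaluating the functions below at $X_s$, Jensen's inequality gives
$$
\mathbb E\log\frac{h}{\sqrt{\varphi_X}}\le\mathbb E\log B(X),\qquad \mathbb E\log\frac{p}{h\sqrt{\varphi_X}}\le\log\int p=0 .
$$
Adding these gives $I(s)\ge-\mathbb E\log B(X)$.

The kernel $Q(dy|x)=e^{-s\|x-y\|^2/8}P(dy)/B(x)$ satisfies
$$
-\mathbb E\log B(X)=\mathbb E\,\mathrm{KL}(Q(\cdot|X)\|P)+\tfrac s8\,\mathbb E\|X-Y\|^2\ge F(s/8).
$$
The bounds on $D$ now follow from (1). ∎

*Proof of Theorem 3.2.* Put $\delta=\varepsilon/12$. Let $\Lambda$ be the geometric grid of ratio $1+\delta$ that starts at $\delta$ and ends at its first point above $\delta^{-2}$. Then $2\max\Lambda\le S$.

For $\lambda\in\Lambda$, let $m_\lambda$ be the average of $O(\delta^{-2}\log|\Lambda|)$ independent copies of $\|X-f(s,X_s)\|^2\in[0,4d]$, with $s$ uniform on $(0,2\lambda)$. By (2),
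$$
I(2\lambda)\le\lambda\,\mathbb Em_\lambda\le I(2\lambda)+S\Delta/2 .
$$
Set $\hat F(\lambda)=\lambda(m_\lambda-\delta d)-\varepsilon d/2$. By Hoeffding's inequality, with probability at least $2/3$,
$$
I(2\lambda)-2\delta\lambda d-\varepsilon d\le\hat F(\lambda)\le I(2\lambda)\quad\text{for all }\lambda\in\Lambda .
$$
Output $\hat D(R)=\max\{0,\max_{\lambda\in\Lambda}(\hat F(\lambda)-R)/\lambda\}$. Validity follows from Theorem 3.1.

For tightness, we bound $A(\lambda)=(I(2\lambda)-R-\varepsilon d)/\lambda$ whenever it is positive. We have
$$
I(2\lambda)\le\tfrac d2\log(1+2\lambda)\le d\min(\lambda,\sqrt\lambda).
$$
Thus $A(\lambda)\le\delta d$ outside $[\delta,\delta^{-2}]$. Inside this interval, take $\lambda'\in\Lambda\cap[\lambda,(1+\delta)\lambda]$. Since $I$ is nondecreasing and $A(\lambda)\le d$,
$$
A(\lambda)\le A(\lambda')+\delta d\le\hat D(R)+3\delta d .
$$
Therefore $D(R+\varepsilon d)\le4\sup A\le4\hat D(R)+\varepsilon d$. ∎

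### A.3 A Dichotomy for All Forward Processes

Define the decreasing function
$$
\psi(v)=\int_{\mathbb R}\frac{e^{-v(1/4+\omega^2)}}{2\cosh\pi\omega}\,d\omega .
$$
It satisfies $\psi(0)=1/2$ and $\log\psi(v)=-v/4-O(\log v)$ as $v\to\infty$.

**Lemma A.1** *(Small Fisher information forces confusion).* *Let $g(c,z)$ be a probability density with respect to $\mathcal N(0,I_d)\otimes\nu$. Suppose that for each $z$, either $g(\cdot,z)\equiv0$ or $\log g(\cdot,z)$ is Lipschitz. Suppose also that*
$$
\mathcal J=\int\mathbb E\big[g(C,z)\|\nabla_c\log g(C,z)\|^2\big]\,\nu(dz)<\infty .
$$
*Then, for $C,C'$ as in (P5),*
$$
\int\mathbb E\Big[g(C,z)\log\Big(1+\frac{g(C',z)}{g(C,z)}\Big)\Big]\nu(dz)\ \ge\ \psi(\tau\mathcal J).
$$

*Proof.* Discard the $z$ with $g(\cdot,z)\equiv0$. Write $g=g(C,z)$ and $g'=g(C',z)$. We use $\log(1+t)\ge t/(1+t)$ and the Fourier identity $\operatorname{sech}(u/2)=\int e^{i\omega u}\operatorname{sech}(\pi\omega)\,d\omega$. They give
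$$
g\log\Big(1+\frac{g'}g\Big)\ge\frac{gg'}{g+g'}=\int\frac{g^{1/2+i\omega}\;\overline{g'^{\,1/2+i\omega}}}{2\cosh\pi\omega}\,d\omega .
$$
The function $h=g^{1/2+i\omega}$ has norm one in $L^2(\mathcal N(0,I_d)\otimes\nu)$. Its Dirichlet energy in $c$ is $(1/4+\omega^2)\mathcal J$. By (P5) and Jensen's inequality for the spectral measure of $h$,
$$
\int\mathbb E\big[h(C,z)\overline{h(C',z)}\big]\,\nu(dz)\ge e^{-\tau(1/4+\omega^2)\mathcal J}.
$$
Integrate over $\omega$. Fubini's theorem applies because $\sqrt{gg'}$ is integrable. ∎

**Parameters.** From now on we work in the ball $2\mathbb B$. Rescaling to $\mathbb B$ divides squared errors by four and relabels the forward processes.

Given the factor $c<4$, choose constants in the following order.

1. Take $\zeta\in(0,1/10)$ with $4(1-\zeta)^3/(1+3\zeta)>c(1+\zeta)$.
2. Take $\beta$ so large that $r=\psi(\beta)$ and $\lambda_0=(1+3\zeta)\beta/16$ satisfy $e^{-(1+\zeta)\beta/4}\le r/4$ and $2e^{-\lambda_0\zeta^2}\le1$.
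3. Take $\sigma\in(0,1/10)$ with $\beta\sigma^2\le r/2$.

Throughout, $d$ is large in terms of these constants only. Set
$$
n=\lfloor\zeta^2d/4\rfloor,\qquad \eta=\frac{(1-\zeta)\beta\sigma^2n}{4},\qquad \lambda=\frac{\lambda_0n}{(1-\zeta)^2d},\qquad a=\frac{\sqrt d}{\sigma},
$$
$$
L=\lfloor e^\eta\rfloor,\qquad M=\lceil2^ne^{-rn/2}\rceil,\qquad N=ML .
$$
These choices give
$$
M\ge e^{0.4n},\qquad N\le2^ne^{-rn/4},\qquad \frac\eta\lambda=\frac{4(1-\zeta)^3}{1+3\zeta}\,\sigma^2d. \tag{3}
$$

**A random cube.** Take three independent random objects:

- a $d\times n$ matrix $\Gamma$ with i.i.d. $\mathcal N(0,1/n)$ entries;
- a uniform sign vector $\theta\in\{\pm1\}^n$;
- a jitter $V\in\mathbb R^d$ with density proportional to $e^{-a\|v\|}$.

Put $C=\Gamma\theta$ and $U=C+V$. Then $C$ is standard Gaussian. The norm of $V$ has a Gamma law with shape $d$ and rate $a$, so
$$
\mathbb E\|V\|^2=(d+1)\sigma^2,\qquad \Pr(\|V\|>\sqrt d/2)\le2^de^{-d/(4\sigma)}\le e^{-d}. \tag{4}
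$$

Let $\Pi$ project onto $2\mathbb B$ and then round to a fixed finite $1$-net of that ball. For a forward process $K$, draw $Z\sim K(\cdot|\Pi U)$. Since $\Pi$ has finite range, the laws $K(\cdot|\Pi u)$ have bounded densities $k(z|u)$ with respect to a common probability measure $\nu$. Define
$$
\bar k(z|c)=\mathbb E\,k(z|c+V),\qquad p_\Gamma(z)=2^{-n}\sum_{\theta'\in\{\pm1\}^n}\bar k(z|\Gamma\theta').
$$
The log-density of $V$ is $a$-Lipschitz. Hence so is $\log\bar k(z|\cdot)$, unless $\bar k(z|\cdot)\equiv0$.

**Lemma A.2** *(The vertex stays ambiguous, or the jitter is resolved).* *There is a constant $\kappa>0$ such that, for every forward process,*
$$
\Pr\Big(\bar k(Z|C)\ge2^ne^{-2rn/3}p_\Gamma(Z)\ \text{ and }\ k(Z|U)\le e^{\eta+\kappa d}\,\bar k(Z|C)\Big)\le e^{-\kappa d}.
$$

*Proof.* Put
$$
b=\log\frac{\sum_{\theta'}\bar k(Z|\Gamma\theta')}{\bar k(Z|C)},\qquad \iota=\log\frac{k(Z|U)}{\bar k(Z|C)} .
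$$
The event in question is $\{b\le2rn/3,\ \iota\le\eta+\kappa d\}$.

*Step 1: averaging over the cube.* Write
$$
\Gamma\operatorname{diag}(\theta)=C\mathbf 1^\top/n+n^{-1/2}\,\Xi\,(I-\mathbf 1\mathbf 1^\top/n),
$$
where $\Xi$ is a standard Gaussian matrix independent of $(\theta,C,U,Z)$. Each vertex of the cube is a $1$-Lipschitz function of $C$, and of $\Xi$ in Frobenius norm. Thus $b$ is $a$-Lipschitz in $\Xi$ and $2a$-Lipschitz in $C$.

Let $\bar b(C,Z)=\mathbb E_\Xi\,b$. By (P1), for small $\kappa$,
$$
\Pr(b\le2rn/3,\ \bar b>3rn/4)\le e^{-(rn/12)^2/(2a^2)}\le e^{-2\kappa d}.
$$
It therefore suffices to show that $\mathcal E=\{\bar b\le3rn/4,\ \iota\le\eta+\kappa d\}$ has probability at most $2e^{-2\kappa d}$. Suppose it does not.

*Step 2: conditioning.* Let
$$
\mathcal B=\{(u,z):\Pr(\mathcal E\mid U=u,Z=z)\ge e^{-2\kappa d}\}.
$$
Then $\Pr(\mathcal B)\ge e^{-2\kappa d}$. Let $Q$ be the joint law conditioned on $(U,Z)\in\mathcal B$.

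Given $(U,Z)=(u,z)$, the density of $C$ is proportional to $\exp(-\|c\|^2/2-a\|u-c\|)$. Both $\bar b$ and $\iota$ are $2a$-Lipschitz in $C$. Applying (P1) at each point of $\mathcal B$ gives, with $\rho=4\sqrt\kappa/\sigma$,
$$
\mathbb E_Q\,b=\mathbb E_Q\,\bar b\le3rn/4+\rho d,\qquad \mathbb E_Q\,\iota\le\eta+(\kappa+\rho)d. \tag{5}
$$

Put $\bar k_{\mathcal B}(z|c)=\mathbb E[k(z|c+V)\mathbf 1_{\mathcal B}(c+V,z)]\le\bar k(z|c)$. Under $Q$, the pair $(C,Z)$ has density $g=\bar k_{\mathcal B}/\Pr(\mathcal B)$ with respect to $\mathcal N(0,I_d)\otimes\nu$. As before, $\log g(\cdot,z)$ is $a$-Lipschitz unless $g(\cdot,z)\equiv0$. Jensen's inequality gives
$$
\mathbb E_Q\log\frac{\bar k(Z|C)}{\bar k_{\mathcal B}(Z|C)}\le\log\frac1{\Pr(\mathcal B)}\le2\kappa d. \tag{6}
$$

*Step 3: the Fisher information is small.* Differentiating the density of $V$ gives
$$
\nabla_c\log g(C,Z)=a\,\mathbb E_Q\big[V/\|V\|\ \big|\ C,Z\big].
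$$
Under $Q$, the law of $V$ given $(C,Z)$ has density $k\mathbf 1_{\mathcal B}/\bar k_{\mathcal B}$ with respect to the original law of $V$. By (P4), data processing, (5) and (6),
$$
\mathcal J\le\frac{2a^2}{d}\,\mathbb E_Q\log\frac{k(Z|U)}{\bar k_{\mathcal B}(Z|C)}\le\frac2{\sigma^2}\big(\eta+(3\kappa+\rho)d\big).
$$
Let $e^{-\tau}=1-2/n$. Since $2\tau\eta/\sigma^2\to(1-\zeta)\beta$, we have $\tau\mathcal J\le\beta$ for small $\kappa$.

*Step 4: two incompatible entropy bounds.* Under $Q$, the law of $\theta$ given $(\Gamma,Z)$ is proportional to $\bar k_{\mathcal B}(Z|\Gamma\theta)$. By (5) and (6), for small $\kappa$,
$$
H_Q(\theta|\Gamma,Z)\le\mathbb E_Q\,b+2\kappa d<rn .
$$
On the other hand,
$$
H_Q(\theta|\Gamma,Z)\ge\sum_{i=1}^nH_Q(\theta_i|\theta_{-i},\Gamma,Z).
$$
Under the original law, $C$ and the vertex obtained by flipping $\theta_i$ are jointly Gaussian with cross-covariance $(1-2/n)I$. So each summand equals the left side of Lemma A.1, and is at least $\psi(\tau\mathcal J)\ge\psi(\beta)=r$. This is a contradiction.

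None of the conditions on $\kappa$ involved $K$. ∎

### A.4 The Two Sources

Put
$$
W=\big\lfloor\exp\big(\tfrac18\min\{\kappa d,\ rn/6\}\big)\big\rfloor,\qquad D_1=(1+\zeta)\sigma^2d .
$$
Then $M\ge W^8$. By (3) and the choice of $\zeta$, we can fix $\gamma>0$ such that, for large $d$,
$$
e^{\gamma d}\le W^{1/10},\qquad (\eta-\gamma d)/\lambda\ge cD_1+5\gamma d. \tag{7}
$$

**One collection of cubes for the whole family.** Call $\Gamma$ *regular* if the singular values of $\sqrt{n/d}\,\Gamma$ lie in $[1-\zeta,1+\zeta]$. By (P2), this has probability at least $1/2$.

Draw $W^3$ independent matrices conditioned to be regular. For fixed $K$, the probability of the event in Lemma A.2 given one such matrix has mean at most $2e^{-\kappa d}\le1/W$. By Hoeffding's inequality, its average over the $W^3$ matrices exceeds $2/W$ with probability at most $e^{-2W}$. Since $|\mathcal K|\le\exp(W^{1/10})$, we can fix matrices for which this average is at most $2/W$ for every $K\in\mathcal K$.

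Let $\mu$ be the law of $(C,U)$ when $\Gamma$ is uniform among these fixed matrices. For a given $K$, let $p(z)=\mathbb E_\mu k(z|U)$ and
$$
\ell=\frac{k(z|u)}{p(z)},\qquad \bar\ell=\frac{\bar k(z|c)}{p(z)},
$$
with both set to zero when $p(z)=0$. For each fixed $z$ we have $\mathbb E_\mu[\ell\,|\,C]=\bar\ell$ and $\mathbb E_\mu\ell\le1$.

Call $(c,u,z)$ *exposed* if
$$
\bar\ell>M/W^5\quad\text{and}\quad\ell<W^4L\,\bar\ell .
$$
Since $p\ge p_\Gamma/W^3$ for each fixed matrix, exposure implies the event in Lemma A.2. Hence, under $\mu$ followed by any $K\in\mathcal K$,
$$
\Pr\big((C,U,Z)\text{ is exposed}\big)\le2/W. \tag{8}
$$

**Instances.** An instance is a list $(c_j,u_j)_{j\le N}$. Its source is $X=\Pi u_J$, with $J$ a uniform index.

- A *null* instance consists of $N$ independent draws from $\mu$.
- A *planted* instance consists of $M$ independent clusters. Each has one center $c$ drawn from the first marginal of $\mu$, and $L$ pairs $(c,c+V)$ with independent jitters. The $N$ pairs are placed in uniformly random order.

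In both cases, each pair has law $\mu$.

**Lemma A.3** *(The R-D curves differ).* *A planted instance satisfies $D(\log M)\le D_1$ with probability at least $1-e^{-W}$. A null instance satisfies $D(\log M+\gamma d)>cD_1+4\gamma d$ with probability $1-o(1)$.*

*Proof.* Regularity gives $\|c_j\|\le(1+\zeta)\sqrt d$.

In the planted case, the reproduction $c_J$ takes at most $M$ values. Its distortion is an average of $M$ independent variables in $[0,16d]$. Their mean is at most $\mathbb E(\|V\|+1)^2=(1+o(1))\sigma^2d$. By Hoeffding's inequality, the average exceeds $D_1$ with probability $e^{-\Omega(M)}$.

For the null case, we first check that for every real $t$,
$$
e^{-\lambda_0(1-t)^2}+e^{-\lambda_0(1+t)^2}\le e^{r/4}.
$$
By symmetry take $t\ge0$. The left side equals $e^{-\lambda_0(1-t)^2}(1+e^{-4\lambda_0t})$. For $t\le1-\zeta$, this is at most $2e^{-\lambda_0\zeta^2}\le1$. For larger $t$, it is at most $1+e^{-(1+\zeta)\beta/4}\le1+r/4$.

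Now fix $y$, condition on $\Gamma$ and $V$, and project $y-V$ onto the range of $\Gamma$. Regularity and (3) give
$$
N\,\mathbb E_\mu e^{-\lambda\|U-y\|^2}\le N(e^{r/4}/2)^n\le1 .
$$

Let $\Theta(y)=\sum_je^{-\lambda\|u_j-y\|^2}$. Take a $d^{-1/2}$-net of $2\mathbb B$ of size $e^{O(d\log d)}$. By (P3) and (4), with probability $1-o(1)$, we have $\Theta\le d^2$ on the net and all $u_j$ lie in $2\mathbb B$. On this event, $\log\Theta$ is $8\lambda\sqrt d$-Lipschitz on $2\mathbb B$, and projecting $y$ onto $2\mathbb B$ cannot decrease $\Theta$. Hence $\log\sup\Theta=O(\log d)$.

For any reproduction $Y$ generated from $X$, the Gibbs inequality gives
$$
\log N-I(X;Y)=H(J|Y)\le\lambda\,\mathbb E\|u_J-Y\|^2+\log\sup\Theta .
$$
Since $\|u_J-X\|\le1$, we obtain $D(\log M+\gamma d)\ge(\eta-\gamma d)/\lambda-o(d)$. Now apply (7). ∎

### A.5 Accurate Models That Hide the Clusters

We answer queries using two operations on an instance.

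- A *read* of index $j$ returns $(c_j,u_j)$.
- A *probe* specifies a set $A$ of triples $(c,u,t)$. It draws fresh independent $\mathrm{Exp}(1)$ marks $t_1,\dots,t_N$ and returns every $(j,c_j,u_j,t_j)$ with $(c_j,u_j,t_j)\in A$.

A probe is *admissible* if, under $\mu\otimes\mathrm{Exp}(1)$,
$$
\Pr(A)\le\frac WN,\qquad \Pr(A\mid C=c)\le\frac1{LW^4}\quad\text{for every center }c .
$$

**Lemma A.4** *(Models from probes).* *Each instance has models for all $K\in\mathcal K$ such that every call is answered from one admissible probe, by a rule that does not depend on the instance. For both null and planted instances, all these models are $e^{-\gamma d}$-accurate with probability at least $1-e^{-W/2}$.*

*Proof.* For a call at $z$, the sampler and the denoiser use, respectively,
$$
A^{\rm s}_z=\{t\le W\ell/N,\ \text{not exposed}\},\qquad A^{\rm d}_z=\{\ell>N/W,\ \text{not exposed}\}.
$$

*Admissibility.* Given $(c,u)$, each set has probability at most $W\ell/N$. This proves the first condition, and also the second when $\bar\ell\le M/W^5$. When $\bar\ell>M/W^5$, a pair that is not exposed has $\ell\ge W^4L\bar\ell$. The second condition then follows from Markov's inequality.

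For a fixed instance, write $\ell_j$ for the value of $\ell$ at $u_j$, and put
$$
\pi_z=\frac1N\sum_j\ell_j\,\delta_{\Pi u_j}.
$$
We write $\pi_z(\phi)$ for the integral of $\phi$. For almost every instance, $Z$ has law $\pi_z(1)p(z)\nu(dz)$, and the posterior of $X$ is $\pi_z/\pi_z(1)$.

*The sampler.* Among the returned indices, choose the one minimizing $t_j/\ell_j$ and output $\Pi u_j$. Output $0$ if no index is returned.

The minimizer over *all* indices is an exact posterior draw. Our sampler selects it unless it is exposed or its ratio exceeds $W/N$. The minimum ratio is exponential with rate $N\pi_z(1)$. So the second event has probability
$$
\int\pi_z(1)e^{-W\pi_z(1)}p(z)\,\nu(dz)\le1/W .
$$
The first event has probability $N^{-1}\sum_j\Pr(\text{exposed}\mid c_j,u_j)$. By (8) and Hoeffding's inequality, this is at most $3/W$, except on instances of probability at most $e^{-2M/W^2}\le e^{-W}$. The average total variation error is then at most $4/W$.

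*The denoiser.* Call a pair *light* if $\ell\le N/W$ and $\bar\ell\le M/W$. Every pair is light, returned by $A_z^{\rm d}$, or exposed. Indeed, $\ell\le N/W$ and $\bar\ell>M/W$ together imply exposure. No light pair is returned.

Let $f(z)$ be the barycenter of
$$
\tilde\pi_z=\frac1N\sum_{j\text{ returned}}\ell_j\,\delta_{\Pi u_j}+\mathbb E_\mu\big[\ell\,\mathbf 1_{\rm light}\,\delta_{\Pi U}\big],
$$
or $0$ if this measure vanishes. With $\phi(x)=x/(2\sqrt d)$, define
$$
\mathrm{err}=\int\Big(|\pi_z(1)-\tilde\pi_z(1)|+\|\pi_z(\phi)-\tilde\pi_z(\phi)\|\Big)p(z)\,\nu(dz).
$$
Since $f(z)\in2\mathbb B$, the triangle inequality gives $\mathbb E\|f(Z)-\mathbb E[X|Z]\|\le2\sqrt d\,\mathrm{err}$. The mean squared error is therefore at most $8d\,\mathrm{err}$.

Each difference in $\mathrm{err}$ consists of a contribution from exposed pairs and a centered sum over light pairs. By (8), the exposed part has expected integral at most $2/W$. Since clusters are independent, at each $z$ the centered sum has second moment at most
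$$
\frac1N\,\mathbb E_\mu\big[\ell^2\mathbf 1_{\rm light}\big]+\frac1M\,\mathbb E_\mu\big[\bar\ell^{\,2}\mathbf 1\{\bar\ell\le M/W\}\big]\le\frac2W .
$$
In the null case only the first term is needed. Thus $\mathbb E\,\mathrm{err}\le4/W+2\sqrt{2/W}$.

Replacing one cluster, or one block of $L$ null pairs, changes $\mathrm{err}$ by at most $4/M$. By McDiarmid's inequality, $\mathrm{err}\le\mathbb E\,\mathrm{err}+W^{-1/2}$ except with probability $e^{-M/(8W)}\le e^{-W}$.

Both errors are therefore $O(dW^{-1/2})$, which is below $e^{-\gamma d}$ by (7). A union bound over $\mathcal K$ finishes the proof. ∎

**Lemma A.5** *(Probes cannot rule out clusters).* *Every algorithm making at most $T\le\sqrt W$ adaptive reads and admissible probes satisfies*
$$
\Pr_{\rm planted}(\text{accept})\ge\tfrac12\Pr_{\rm null}(\text{accept})-e^{-W}.
$$

*Proof.* Fix the algorithm's coins and draw all marks in advance. The *record* of an index consists of its pair and its $T$ marks. Let $\hat\mu$ be the law of one record.

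Consider a set $\mathcal S$ of $m$ indices together with their records. Run the algorithm with probes answered from these records only. Call the configuration *closed* if this run reads no index outside $\mathcal S$ and sees every index in $\mathcal S$.

For a closed configuration, let $A$ be the set of records that some probe of the run would return. Admissibility gives
$$
\alpha:=\hat\mu(A)\le TW/N,\qquad \hat\mu(A\mid C=c)\le T/(LW^4).
$$
The actual run sees exactly $\mathcal S$ if and only if its configuration is closed and all other records avoid $A$. The output is then determined by the configuration.

We compare the densities of this outcome with respect to $\hat\mu^{\otimes m}$, for $m\le12TW$. In the null case the density is $(1-\alpha)^{N-m}$. In the planted case it is at least
$$
(1-m^2/M)\,(1-T/W^4)^m\,(1-L\alpha)^M .
$$
The three factors require, in turn, that the indices of $\mathcal S$ lie in distinct clusters, that the other members of those clusters avoid $A$, and that all remaining clusters avoid $A$.

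Using $e^{-x-x^2}\le1-x\le e^{-x}$ for $0\le x\le1/2$, the ratio of the planted density to the null density is at least
$$
(1-m^2/M)\,(1-mT/W^4)\,\exp(-ML^2\alpha^2-m\alpha).
$$
This is $1-o(1)$, because $T\le\sqrt W$ and $M\ge W^8$.

It remains to bound $m$ in the null case. Given the past, the unseen records are independent and conditioned to avoid a set of measure at most $1/2$. The number of new indices returned by a probe is thus dominated by $\mathrm{Bin}(N,2W/N)$. By (P3),
$$
\Pr_{\rm null}(m>12TW)\le T\,2^{-12W}\le e^{-W}.
$$
Summing and integrating over accepting configurations with $m\le12TW$ proves the lemma. ∎

### A.6 Proof of Theorem 4.1

Suppose such a certifier exists, with witness length $w\le W^{1/10}$. Give it the models of Lemma A.4, and answer its sample queries by reading uniform indices. Accept if $\hat D(\log M)>D_1$, in the units of $2\mathbb B$.

Call an instance *good* if the relevant conclusions of Lemmas A.3 and A.4 hold. On a good planted instance, validity implies that every witness is accepted with probability at most $1/3$. On a good null instance, tightness implies that some witness is accepted with probability at least $2/3$. Here the distortion slack $\gamma d$ has become $4\gamma d$ after rescaling.

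Repeat the test $O(w+1)$ times with the same witness and take a majority vote. This reduces both error probabilities to $2^{-w-5}$ and uses $O(W^{1/5})\le\sqrt W$ operations.

A null instance is good with probability $1-o(1)$. The null acceptance probabilities of the $2^w$ witnesses therefore sum to at least $1/2$. So some fixed witness has null acceptance probability at least $2^{-w-1}$. For this witness, Lemma A.5 gives
$$
\Pr_{\rm planted}(\text{accept})\ge2^{-w-2}-e^{-W}.
$$
A planted instance fails to be good with probability at most $2e^{-W/2}$, so also
$$
\Pr_{\rm planted}(\text{accept})\le2^{-w-5}+2e^{-W/2}.
$$
Since $w\le W^{1/10}$, these two inequalities are incompatible for large $d$. ∎
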